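\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Res}{Res}
\title{\bfseries Efficient Omniprediction with a\\ Constant Number of Linear Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An $\eps$-omnipredictor is a single forecast that, after postprocessing, comes within $\eps$ of the best comparator for every loss in a family. For binary matching losses and linear comparators, Hu, Tian, and Yang (STOC 2025) learn one in polynomial time by averaging $O(1/\eps^2)$ single-index heads. Bateni et al.\ (2026) proved that $K-1$ linear scores always suffice for $K$ classes, and asked whether such a forecast can be learned in polynomial time. We show that the size of an efficiently learnable omnipredictor depends sharply on how its scores are combined.

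Suppose the curvatures of the target entropies lie within a factor $\kappa$. For every fixed $K$, we learn an omnipredictor with $\lceil\kappa\rceil(K-1)$ scores and a joint link in polynomial time, under any bounded feature law. This count is independent of the accuracy and the dimension. The reason is general: for every finite hypothesis class, some function of $\lceil\kappa\rceil$ hypotheses is an \emph{exact} omnipredictor, and this number is optimal.

Averaging heads cannot achieve this. For binary labels and every $\kappa>1$, a polynomial-time learner needs $\eps^{-\Omega(1)}$ heads unless PPAD has subexponential randomized algorithms. This lower bound uses the recent PCP theorem for PPAD. Without that theorem, we still show that finding one head is PPAD-hard. Thus, for binary labels and $1<\kappa\le2$, one score always suffices, but exactly two are needed for efficient learning unless PPAD is easy.
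\end{abstract}

\section{Introduction}
Omniprediction separates learning from the choice of a loss~\cite{gkrsw}. The learner publishes one probability forecast. Each decision maker acts as though that forecast were true, and should do nearly as well as the best comparator for their own loss. The basic tractable case has linear comparators and matching losses, which are the convex losses of generalized linear models~\cite{lossoi}. In this case a forecast built from a few linear scores,
\[
 p(x)=\rho(w_1^\top x,\ldots,w_k^\top x),
\]
keeps much of the simplicity of the models it replaces.

Two results frame the problem. Hu, Tian, and Yang~\cite{hty25} give an efficient binary learner that averages the actions of about $\eps^{-2}$ single-index models, called heads. They ask whether one head is enough. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam~\cite{bateni} show that it is, and that $K-1$ scores are enough for $K$ classes. Their proof uses Brouwer's theorem, and their learner searches a net of exponential size. The first question they leave open is whether polynomial time is possible for arbitrary feature laws.

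We study how small the representation can be when it has to be found efficiently. In the learning model of~\cite{bateni}, a constant-factor increase in the number of scores makes the problem tractable, provided the link uses the scores jointly. If the heads are averaged, a polynomial number of them is unavoidable.

\subsection{Main theorems}
We first state a representation theorem for arbitrary hypothesis classes. We then give the efficient learner for linear scores and the lower bound for averaged heads.

\paragraph{Arbitrary hypothesis classes.}
Let $(X,Y)$ be a random pair with $Y\in[K]$. Write $\Delta_K$ for the probability simplex and $e_y$ for its vertices. We consider measurable losses $\ell(a,y)$ that are bounded below. The \emph{entropy} of $\ell$ is the convex function
\[
 \Phi(q)=-\inf_a\sum_{y}q_y\ell(a,y),\qquad q\in\Delta_K.
\]
We assume that $\Phi$ is continuous and that a measurable Bayes rule $a_\ell(q)$ attains the infimum. A family of losses has \emph{condition number at most} $\kappa\ge1$ if there is one continuous convex $\Psi$ such that, for each of its entropies $\Phi$,
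\begin{equation}\label{eq:cond}
 \Phi-\Psi\quad\text{and}\quad\kappa\Psi-\Phi\quad\text{are convex on }\Delta_K.
\end{equation}

\begin{theorem}[Exact omniprediction from $\lceil\kappa\rceil$ hypotheses]\label{thm:general}
Let $\mathcal L$ have condition number at most $\kappa$, and put $k=\lceil\kappa\rceil$. Every nonempty finite class $\mathcal H$ of measurable functions contains $h_1,\ldots,h_k$ such that $p(X)=\E[e_Y\mid h_1(X),\ldots,h_k(X)]$ satisfies
\[
 \E\ell(a_\ell(p(X)),Y)\le\E\ell(a(h(X)),Y)
\]
simultaneously for every $\ell\in\mathcal L$, every $h\in\mathcal H$, and every measurable decision rule $a$. For an infinite class, the same $k$ achieves any prescribed additive error $\eps>0$.

Conversely, for every $\kappa\ge1$ there are a binary instance, a finite class, a loss family of condition number at most $\kappa$, and an $\eps>0$ such that no function of $k-1$ hypotheses achieves error $\eps$.
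\end{theorem}

\paragraph{Multiclass matching losses.}
We use the learning model of~\cite{bateni}. Let $X\in\R^d$ satisfy $\|X\|\le L$, and put $u=\mathbf1/K$ and $H=\mathbf1^\perp$. Let $\mathcal E(\beta,\lambda,M)$ consist of the continuously differentiable, $1/\beta$-strongly convex functions on $\Delta_K$ whose gradient $\nabla\Phi\in H$ is $\lambda$-Lipschitz and has norm at most $M$. We assume this family is nonempty. The matching loss of $\Phi$ is
\[
 \ell_\Phi(a,y)=\max_{q\in\Delta_K}\{\ip{q-e_y}{a}-\Phi(q)\},\qquad a\in H,
\]
and its Bayes action at $p$ is $\nabla\Phi(p)$. Comparators are linear maps $V:\R^d\to H$ with $\|V\|_F\le R$. Condition~\eqref{eq:cond} holds with $\Psi(q)=\|q-u\|^2/(2\beta)$ and $\kappa=\beta\lambda$.

\begin{theorem}[Polynomial-time learning with constantly many scores]\label{thm:learn}
Fix $K\ge2$. Let $k=\lceil\beta\lambda\rceil$, $0<\eps\le M+LR$, $0<\delta<1/2$, and $r=k(M+LR)/\eps$. There is a learner that uses $O_K(r^{2K+1}\log(r/\delta))$ samples and $O_K(d\,r^{2K+3}\log(r/\delta))$ arithmetic operations, and returns
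\[
 p(x)=\rho(W_1x,\ldots,W_kx),\qquad W_t:\R^d\to H,\quad\|W_t\|_F\le R.
\]
For every law with $\|X\|\le L$, with probability at least $1-\delta$,
\[
 \E\ell_\Phi(\nabla\Phi(p(X)),Y)\le\inf_{\|V\|_F\le R}\E\ell_\Phi(VX,Y)+\eps
 \qquad\text{for all }\Phi\in\mathcal E(\beta,\lambda,M).
\]
The forecast uses at most $\lceil\beta\lambda\rceil(K-1)$ real linear scores.
\end{theorem}

\paragraph{Averaged single-index heads.}
Now let $Y\in\{0,1\}$ and $\|X\|\le1$. Let $\mathcal F_\kappa$ consist of the differentiable $\varphi:[0,1]\to\R$ such that $|\varphi'|\le1$ and all difference quotients of $\varphi'$ lie in $[1,\kappa]$. Put $\ell_\varphi(a,y)=\max_{q\in[0,1]}\{(q-y)a-\varphi(q)\}$.

An \emph{ensemble with $T$ heads} has a probability vector $\pi$, vectors $w_1,\ldots,w_T\in\R^d$, and Borel links $\rho_t:\R\to[0,1]$. Following~\cite{hty25}, it answers the loss $\varphi$ with the average of the heads' Bayes actions,
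\[
 \bar a_\varphi(x)=\sum_{t=1}^T\pi_t\,\varphi'\big(\rho_t(w_t^\top x)\big).
\]
It is an $\eps$-omnipredictor if
\[
 \E\ell_\varphi(\bar a_\varphi(X),Y)\le\inf_{\|v\|\le2}\E\ell_\varphi(v^\top X,Y)+\eps
 \qquad\text{for all }\varphi\in\mathcal F_\kappa.
\]
An \emph{efficient learner with $T(\eps)$ heads} is a randomized algorithm that runs in time polynomial in $d$ and $1/\eps$ and reads examples to any precision it requests. For every law, with probability at least $2/3$, it outputs the vectors $w_t$ of some $\eps$-omnipredicting ensemble with at most $T(\eps)$ heads. It need not output the links or $\pi$.

\begin{theorem}[Polynomially many heads are necessary]\label{thm:hard}
Fix any $\kappa>1$.
\begin{enumerate}
\item[(a)] An efficient learner with one head gives a randomized polynomial-time algorithm for every problem in PPAD.
\item[(b)] For some $c>0$, the same is true of an efficient learner with $(\log(1/\eps))^c$ heads.
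\item[(c)] For every $\delta>0$ there is a $c>0$ such that an efficient learner with $\eps^{-c}$ heads solves \textsc{End-of-Line} instances of length $n_0$ in randomized time $2^{O(n_0^\delta)}$.
\end{enumerate}
\end{theorem}
\textsc{End-of-Line} is the defining complete problem of PPAD. Parts (b) and (c) use the PCP theorem for PPAD from the recent preprint~\cite{pcp}, stated in Fact~\ref{fact:circuit}. Part (a) does not.

\subsection{Significance and comparison}
\paragraph{Accuracy does not cost scores.}
Constructions based on boosting or online learning use more hypotheses as $\eps$ decreases. Theorem~\ref{thm:general} shows that this growth is unnecessary at bounded condition number. Its count does not depend on the accuracy, the number of labels, the distribution, or the class. Theorem~\ref{thm:learn} makes the bound algorithmic under the assumptions of the finite-search learner in~\cite{bateni}.

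\paragraph{Joint links and averages are far apart.}
Theorem~\ref{thm:hard}(a) answers the polynomial-time question of~\cite{bateni} negatively, unless PPAD is easy. Part (c) shows that the polynomial ensemble size in~\cite{hty25} is inherent to averaging, if \textsc{End-of-Line} requires time $2^{n_0^{\Omega(1)}}$. Both parts allow arbitrary links and weights of any norm. For $1<\kappa\le2$, two jointly used scores therefore solve a task that needs $\eps^{-\Theta(1)}$ averaged heads. The obstruction is purely computational, because one head always exists.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Source & Representation & Size & Computation\\
\midrule
\cite{hty25} & Averaged binary heads & $O(\eps^{-2})$ & Polynomial time\\
\cite{bateni} & Scores with a joint link & $K-1$ & Exponential search\\
Theorem~\ref{thm:general} & Arbitrary hypotheses & $\lceil\kappa\rceil$, optimal & Greedy selection\\
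Theorem~\ref{thm:learn} & Scores with a joint link & $\lceil\kappa\rceil(K-1)$ & Polynomial time, fixed $K$\\
Theorem~\ref{thm:hard} & Averaged binary heads & $\eps^{-c}$ & Conditionally intractable\\
\bottomrule
\end{tabular}
\caption{Representation size and computation at condition number $\kappa$.}
\end{table}

\paragraph{Scope.}
The link in Theorem~\ref{thm:learn} is a sequence of $k$ lookup tables. It need not be monotone or Lipschitz. The exponent of its running time grows linearly with $K$, and we have not optimized it. The upper bounds require a finite condition number. The optimality of $\lceil\kappa\rceil$ concerns general hypothesis classes. For linear scores and $\kappa>2$, we do not determine the smallest efficiently learnable count.

\subsection{Related work}
\paragraph{Omniprediction.}
Gopalan et al.~\cite{gkrsw} introduced omnipredictors, and~\cite{lossoi} treated matching losses through calibrated multiaccuracy. Near-optimal binary algorithms appear in~\cite{okk}, and multiclass algorithms in~\cite{hty26}. Casacuberta et al.~\cite{imitate} show that $\Theta(1/\eps)$ calls to a conditional multiaccuracy oracle are necessary and sufficient for smooth omniprediction in their oracle model. Our count concerns the hypotheses kept in the final forecast, and it also uses a lower bound on curvature.

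\paragraph{Tools for the upper bound.}
The first stage of our learner is a multiclass histogram version of the Omnitron analysis~\cite{hty25}, which builds on Isotron~\cite{ks}. Refining a forecast by one hypothesis and merging nearby predictions goes back to branching-program boosting and regression graphs~\cite{mm,kalai}. B{\l}asiok et al.~\cite{bghkn} obtain approximate multicalibration by finding a model size at which further growth improves the squared loss very little. We also use such an averaging argument. The new step is that the accumulated improvement pays for the remaining error exactly.

\paragraph{Sparse equilibria.}
Our lower bound passes through small-support solutions of expected variational inequalities~\cite{evi}. The idea that a deviator can learn which component of a sparse mixture it faces is due to Foster, Golowich, and Kakade~\cite{fgk}; see also~\cite{aksz}. Coarse correlated equilibria of any constant sparsity are PPAD-hard in three-player games~\cite{sparse}. We need polynomial sparsity for a field that is an explicit short sum of cosines, which requires a different construction. Its information estimates are in the style of Haussler and Opper~\cite{ho}. PPAD-hardness is also known for performative prediction~\cite{perf}, where the data respond to the model. Our data distribution is fixed.

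\paragraph{Organization.}
Section~\ref{sec:model} fixes notation and derives two consequences. Section~\ref{sec:tech} explains the main ideas. Appendices~\ref{app:general} and~\ref{app:learn} prove the upper bounds. Appendices~\ref{app:field}--\ref{app:finish} prove the lower bound.

\section{Model, Examples, and Consequences}\label{sec:model}
\subsection{The value of a statistic}
A \emph{statistic} is a measurable function $Z$ of $X$. For continuous $\Phi$ put
\[
 P_Z=\E[e_Y\mid Z],\qquad f_\Phi(Z)=\E\Phi(P_Z).
\]
We write $f_\Phi(Z,Z')$ for the value of the pair. If $\ell$ has entropy $\Phi$, conditioning on $Z$ shows that every action depending only on $Z$ has risk at least $-f_\Phi(Z)$. The action $a_\ell(P_Z)$ attains this risk. The value is linear in $\Phi$. Conditional Jensen gives the familiar monotonicity of information~\cite{blackwell}:
\begin{equation}\label{eq:mono}
 f_\Phi(Z,Z')\ge f_\Phi(Z)\qquad\text{whenever $\Phi$ is convex.}
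\end{equation}
For matching losses, the definition gives, for every $p\in\Delta_K$,
\begin{equation}\label{eq:fenchel}
 \ell_\Phi(a,y)\ge\ip{p-e_y}{a}-\Phi(p),\qquad\text{with equality at }a=\nabla\Phi(p).
\end{equation}

\paragraph{Examples.}
A binary matching loss has link $(\varphi')^{-1}$. Links with slopes in $[\alpha,\beta]$ therefore give condition number at most $\beta/\alpha$. In Theorem~\ref{thm:general}, the reference $\Psi$ need not be quadratic. The choice $\Psi(q)=\sum_jq_j\log q_j$ covers log loss and every loss whose curvature is between one and $\kappa$ times that of log loss.

\subsection{Consequences}
The maps $p\mapsto(1-p,p)$ and $a\mapsto(-a/2,a/2)$ identify $\mathcal F_\kappa$ with the two-class family having $\beta=2$, $\lambda=\kappa/2$, and $M=1/\sqrt2$. Theorems~\ref{thm:learn} and~\ref{thm:hard}(a) thus apply to the same task.

\begin{corollary}[The threshold is two scores]
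Let $1<\kappa\le2$, and suppose PPAD has no randomized polynomial-time algorithms. The smallest number of linear scores with which $\mathcal F_\kappa$ can be omnipredicted in polynomial time is two.
\end{corollary}

The lower bound persists if the head may be selected after the loss is revealed.

\begin{corollary}[Lists of single-index models]
Theorem~\ref{thm:hard} also holds for learners that output a list of $T$ heads such that each $\varphi\in\mathcal F_\kappa$ has regret at most $\eps$ under some head of the list.
\end{corollary}
\begin{proof}
Let $R_t(\varphi)$ be the regret of head $t$. By~\eqref{eq:fenchel}, its risk is linear in $\varphi$. The benchmark is convex in $\varphi$, since $\ell_\varphi(a,y)$ is jointly convex in $(\varphi,a)$. Hence $R_t$ is concave. The set of $z\in\R^T$ lying coordinatewise below some vector $(R_t(\varphi))_t$ is then convex, and it misses $(\eps,\infty)^T$. Separation gives a probability vector $\pi$ with $\sum_t\pi_tR_t(\varphi)\le\eps$ for all $\varphi$. By convexity in the action, the ensemble with weights $\pi$ is an $\eps$-omnipredictor.
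\end{proof}

\section{Our Approach and Techniques}\label{sec:tech}
\subsection{The upper bound: earlier gains pay for the last error}
\paragraph{Select greedily for one loss.}
Choose $h_1,\ldots,h_k$ one at a time, each maximizing the reference value $f_\Psi$ of $Z_t=(h_1,\ldots,h_t)$. Let $k\ge2$, and let $G=f_\Psi(Z_k)-f_\Psi(Z_1)$ be the total gain after the first choice. Write a target entropy as $\Phi=\Psi+\Theta$, and compare $Z_k$ with any hypothesis $h$.

For $\Psi$, the statistic $Z_k$ beats $h$ by at least $G$, because $h_1$ was the best single hypothesis. For $\Theta$, consider the step after the first with the smallest gain. Adding $h$ at that step would have raised $f_\Psi$ by at most $G/(k-1)$. Since $(k-1)\Psi-\Theta$ is convex, it would have raised $f_\Theta$ by at most $G$. So $Z_k$ loses at most $G$ to $h$ for $\Theta$. The two terms cancel, whatever the size of $G$.

\paragraph{Replace the linear class by a pool.}
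Greedy selection over all linear maps is a nonconvex problem. We avoid it by first running projected gradient descent. Its iterates form a polynomial-size pool that contains a good score map for each matching loss. Greedy selection within this pool competes with all its members, and hence with all linear comparators.

\subsection{The lower bound: an ensemble is a sparse equilibrium}
\paragraph{Turn regret into a vector field.}
Put almost all features on a nearly straight curve, with label mean equal to the curve parameter. An accurate head must then invert its own score along the curve. Add a few probe points off the curve. Where a probe falls relative to the curve depends on the head's weight vector $s$. We arrange small oscillations of the curve so that regret against a comparator $v$, under a loss tailored to $v$, is approximately a positive multiple of $\ip{F(s)}{v-s}$. Here $F$ can be any short sum of cosines.

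\paragraph{Make a small mixture reveal its components.}
Different heads can cancel each other's values of $F$. To prevent this, we use many copies of a hard fixed-point problem, addressed by coin flips whose biases depend on the head. If the heads disagree in one copy, the coins reveal information about which head is present. Only $\ln T$ nats can be revealed. In most copies the heads therefore nearly agree, and the comparator exploits their common error.

Nesting these copies makes the cosine expansion doubly exponential in the depth. We stop at logarithmic depth and publish a noisy linear sketch of the variables. The sketch is almost as informative as the coins and has a short expansion. Repeating this step gives a lower bound on $T$ that is polynomial in the size of the field.

\section{Further Questions}
For binary linear comparators, does the efficiently learnable number of scores tend to infinity with $\kappa$? Our lower bound does not address joint links of two or more scores. For $K\ge3$, does an additive increase over $K-1$ scores suffice? Finally, the best exponent of $1/\eps$ for averaged heads lies between a small positive constant and two, under the assumption used above. Its value remains open.

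\medskip
\noindent\textbf{AI Use Statement.}\quad This manuscript and its proofs were produced by an AI system. They have not been formally verified.

\appendix
\section{Exact omniprediction from few hypotheses}\label{app:general}
We prove the greedy inequality in a form that tolerates estimation and rounding.

\begin{lemma}[Greedy cancellation]\label{lem:greedy}
Let $k\ge1$ be an integer. Let $\Phi,\Psi$ be continuous, and suppose that $\Theta=\Phi-\Psi$ and $k\Psi-\Phi$ are convex. Let $Z_0$ be constant. Suppose that statistics $Z_1,\ldots,Z_k$ and a number $\xi\ge0$ satisfy, for all $t\in[k]$ and $h\in\mathcal H$,
\begin{equation}\label{eq:greedy}
 f_\Psi(Z_t)\ge f_\Psi(Z_{t-1},h)-\xi,\qquad
 f_\Theta(Z_t)\ge f_\Theta(Z_{t-1})-\xi.
\end{equation}
Then $f_\Phi(Z_k)\ge f_\Phi(h)-2k\xi$ for every $h\in\mathcal H$.
\end{lemma}
\begin{proof}
The case $t=1$ of~\eqref{eq:greedy} gives
\begin{equation}\label{eq:first}
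 f_\Psi(h)\le f_\Psi(Z_1)+\xi.
\end{equation}
If $k=1$, then $\Theta$ is affine, so $f_\Theta$ is constant and we are done. Otherwise let $1\le t<k$. Apply~\eqref{eq:mono} to $\Theta$ and to $(k-1)\Psi-\Theta$, and then use~\eqref{eq:greedy}:
\begin{align*}
 f_\Theta(h)\le f_\Theta(Z_t,h)
 &\le f_\Theta(Z_t)+(k-1)\big[f_\Psi(Z_t,h)-f_\Psi(Z_t)\big]\\
 &\le f_\Theta(Z_k)+(k-1)\big[f_\Psi(Z_{t+1})-f_\Psi(Z_t)\big]+2(k-1)\xi.
\end{align*}
Averaging over the $k-1$ values of $t$ gives
\[
 f_\Theta(h)\le f_\Theta(Z_k)+f_\Psi(Z_k)-f_\Psi(Z_1)+2(k-1)\xi.
\]
Adding~\eqref{eq:first} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $\Psi$ is convex, so is $k\Psi-\Phi$. Let $Z_t=(Z_{t-1},h_t)$, where $h_t$ maximizes $f_\Psi(Z_{t-1},h)$ to within $\xi$. We take $\xi=0$ for a finite class and $\xi=\eps/(2k)$ otherwise. This choice does not depend on $\Phi$. The second condition in~\eqref{eq:greedy} follows from~\eqref{eq:mono}. Lemma~\ref{lem:greedy} and the risk formulas of Section~\ref{sec:model} give the upper bound.

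For the converse, put $\theta_i=i/(k+1)$ and $\eta=1/(2k+2)$. Let $X=(I,\sigma)$ be uniform on $[k]\times\{-1,1\}$, and let $\E[Y\mid X]=\theta_I+\eta\sigma$. For $j\in[k]$ define
\[
 h_j(X)=\theta_I+\eta\sigma\mathbf1\{I=j\}.
\]
Let $\varphi_j$ be a $C^1$ function with second derivative $\kappa$ on $(\theta_j-\eta,\theta_j+\eta)$ and $1$ outside its closure. The corresponding matching losses satisfy~\eqref{eq:cond} with $\Psi(q)=q^2/2$.

Any $k-1$ hypotheses omit some $h_j$. They are then all functions of $Z=(I,\sigma\mathbf1\{I\ne j\})$. The intervals $(\theta_i-\eta,\theta_i+\eta)$ are disjoint, so
\[
 f_{\varphi_j}(Z)=\E\varphi_j(\theta_I)+\frac{(k-1)\eta^2}{2k},\qquad
 f_{\varphi_j}(h_j)=\E\varphi_j(\theta_I)+\frac{\kappa\eta^2}{2k}.
\]
Every forecast based on those hypotheses has regret at least $(\kappa-k+1)\eta^2/(2k)>0$ for $\varphi_j$.
\end{proof}

\section{The polynomial-time learner}\label{app:learn}
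We prove Theorem~\ref{thm:learn}. Put $A=LR$, $\zeta=c/r$ for a small numerical constant $c$, and $N=\lceil\zeta^{-2}\rceil$. Let $\Psi(q)=\|q-u\|^2/(2\beta)$. Strong convexity between two vertices gives $1/\beta\le\sqrt2M$. Thus $\Psi$ and every target $\Phi$ are $2M$-Lipschitz, and $0\le\Psi\le M$.

\subsection{Estimating a finite statistic}
Let $Z$ be a fixed statistic with at most $Q$ values. From $O((QK+\log(1/\delta'))/\zeta^2)$ fresh examples, the empirical law of $(Z,Y)$ is within $\zeta$ in $\ell_1$ distance of the true law, with probability at least $1-\delta'$.

Let $\mu(z),\widehat\mu(z)\in\R^K$ be the true and empirical joint probabilities at $z$. Let $\widehat P_Z(z)=\widehat\mu(z)/\|\widehat\mu(z)\|_1$, with value $u$ on empty cells. At each $z$,
\[
 \|\mu\|_1(\widehat P_Z-P_Z)=(\|\mu\|_1-\|\widehat\mu\|_1)\widehat P_Z+\widehat\mu-\mu.
\]
Summing over $z$ gives
\begin{equation}\label{eq:est}
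 \E\|\widehat P_Z-P_Z\|\le2\zeta.
\end{equation}
The plug-in estimate of $f_\Psi(Z)$ therefore has error $O(M\zeta)$. The learner makes $O(kN)$ estimates. We take $\delta'=\Theta(\delta/(kN))$ and condition on all of them succeeding.

\subsection{A pool that contains a good map for every loss}
Use a cubical grid to partition the radius-$A$ ball of $H$ into $O_K(\zeta^{1-K})$ cells of diameter at most $\zeta A$. Start with $U_1=0$. In round $i\le N$, let $h_i(X)$ be the cell containing $U_iX$, and put
\[
 g_i=\E[(P_{h_i}-e_Y)X^\top].
\]
Estimate $P_{h_i}$ from a fresh batch. Let $\widehat g_i$ be the average of $(\widehat P_{h_i}-e_Y)X^\top$ over another $O(\zeta^{-2}\log(1/\delta'))$ examples. Its terms have Frobenius norm at most $\sqrt2L$. The second-moment bound and bounded differences place $\widehat g_i$ within $\zeta L$ of its mean, with probability at least $1-\delta'$. By~\eqref{eq:est}, $\|\widehat g_i-g_i\|_F\le3\zeta L$. Let $U_{i+1}$ be the projection of $U_i-\eta\widehat g_i$ onto the radius-$R$ Frobenius ball, where $\eta=R/(L\sqrt{2N})$.

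Fix $\|V\|_F\le R$. Expanding $\|U_{i+1}-V\|_F^2$ and telescoping gives
\[
 \sum_i\ip{\widehat g_i}{U_i-V}\le\frac{R^2}{2\eta}+\eta NL^2=A\sqrt{2N}.
\]
The residual $P_{h_i}-e_Y$ has mean zero on each cell, so $|\ip{g_i}{U_i}|\le\sqrt2\zeta A$. These bounds give $N^{-1}\sum_i\ip{g_i}{V}\ge-9\zeta A$. Inequality~\eqref{eq:fenchel} with $p=P_{h_i}$ gives $\E\ell_\Phi(VX,Y)\ge\ip{g_i}{V}-f_\Phi(h_i)$. Averaging over $i$, we obtain, for all $\Phi$ and $V$,
\begin{equation}\label{eq:pool}
 \max_{i\le N}f_\Phi(h_i)\ge\frac1N\sum_if_\Phi(h_i)\ge-\E\ell_\Phi(VX,Y)-9\zeta A.
\end{equation}

\subsection{Selecting and merging}
Fix a grid of $O_K(\zeta^{1-K})$ points in $\Delta_K$ with covering radius $\zeta$. Let $Z_0$ be constant. In round $t\le k$, use one fresh batch to estimate $f_\Psi(Z_{t-1},h_i)$ for every $i\le N$. Choose an index $i_t$ with the largest estimate. Put $W_t=U_{i_t}$ and $J_t=(Z_{t-1},h_{i_t})$. Let $Z_t$ be $\widehat P_{J_t}$ rounded to the grid. Output $p=Z_k$, which is a function of $W_1X,\ldots,W_kX$.

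By~\eqref{eq:est}, $\E\|Z_t-P_{J_t}\|\le3\zeta$. Since $Z_t$ is a function of $J_t$, we have $P_{Z_t}-Z_t=\E[P_{J_t}-Z_t\mid Z_t]$. Hence
\[
 \E\|P_{Z_t}-Z_t\|\le3\zeta,\qquad\E\|P_{Z_t}-P_{J_t}\|\le6\zeta.
\]
So replacing $J_t$ by $Z_t$ changes $f_\Psi$ and every $f_\Phi$ by $O(M\zeta)$. The choice of $i_t$ and~\eqref{eq:mono} now give~\eqref{eq:greedy} for the pool, with $\xi=O(M\zeta)$, for all targets at once. The equality case of~\eqref{eq:fenchel} gives
\[
 \E\ell_\Phi(\nabla\Phi(Z_k),Y)=-\E\Phi(Z_k)+\E\ip{Z_k-P_{Z_k}}{\nabla\Phi(Z_k)}\le-f_\Phi(Z_k)+6M\zeta.
\]
By Lemma~\ref{lem:greedy} and~\eqref{eq:pool}, the regret is $O(k(M+A)\zeta)$. This is at most $\eps$ when $c$ is small.

Up to a factor $O_K(\log(r/\delta))$, the pool uses $r^{K+3}$ examples and selection uses $kr^{2K}$. Both are at most $r^{2K+1}$. Each example takes $O_K(dN)$ operations to process, and this dominates the cost of building the tables. \qed

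\section{Vector fields whose sparse solutions are hard to find}\label{app:field}
Fix a constant $S\ge1$. A field $F:\R^m\to\R^m$ has \emph{size at most $B$} if it is given as
\begin{equation}\label{eq:field}
 F(s)=\sum_{j=1}^N\alpha_j\cos(\omega_j^\top s+b_j)\,e_{i_j},
 \qquad m,\ N,\ |\alpha_j|,\ \|\omega_j\|_1\le B.
\end{equation}
All coefficients we use can be computed efficiently to any precision. For points $s^1,\ldots,s^T\in[-S,S]^m$ with weights $\pi$, define
\[
 \Gap=\max_{v\in[0,1]^m}\sum_t\pi_t\ip{F(s^t)}{v-s^t}.
\]
We construct fields for which a small gap and a small $T$ reveal a solution of a PPAD-hard problem. Information is measured in nats.

\subsection{Generalized circuits}
A generalized circuit has variables in $[0,1]$ and gates with at most two inputs and distinct outputs. An arithmetic gate computes a constant, a copy, a multiple by a constant in $[0,1]$, or a truncated sum or difference. It is $\eps_0$-satisfied if its output is correct to within $\eps_0$. Comparison and Boolean gates impose this requirement only when their inputs are, respectively, more than $\eps_0$ apart or within $\eps_0$ of Boolean values.

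\begin{fact}\label{fact:circuit}
\textsc{End-of-Line} reduces in polynomial time to each of the following problems, for suitable small constants $\eps_0,\delta_0>0$.
\begin{enumerate}
\item[(i)] Find an assignment that $\eps_0$-satisfies every gate of a generalized circuit~\cite{rubinstein}.
\item[(ii)] Find an assignment that $\eps_0$-satisfies all but a $\delta_0$ fraction of the gates. This was conjectured in~\cite{bpr} and proved in~\cite{pcp}.
\end{enumerate}
\end{fact}

Delete unused variables, and let $n$ be the number remaining. There are at least $n/3$ gates. The gate with output $i$ has an $O(1)$-Lipschitz function $\psi_i$ of its inputs, with values in $[0,1]$, such that $|y_i-\psi_i(y)|\le\eps_0$ implies $\eps_0$-satisfaction. For comparison and Boolean gates, interpolate across the unconstrained region. Put $\psi_i=0$ if $i$ is not an output.

Extend $\psi_i$ to $[-2S,2S]^n$ by clipping its inputs to $[0,1]$. Bernstein approximation gives a polynomial $\Gamma_i$ in at most two variables that is within $\eps_0/2$ of $\psi_i$ and takes values in $[0,1]$ on this box. Its degree and coefficients are bounded by constants. Put
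\[
 \Res(y)=\frac1n\sum_i(\Gamma_i(y)-y_i)^2.
\]
Each gate that fails at the clipped assignment contributes more than $\eps_0^2/(4n)$ to $\Res(y)$. Thus clipping any $y$ with $\Res(y)\le2c_0$ solves the problem, where
\begin{equation}\label{eq:c0}
 c_0=\eps_0^2/(8n)\ \text{ in case (i)},\qquad c_0=\delta_0\eps_0^2/24\ \text{ in case (ii)}.
\end{equation}

\subsection{One block}
Put $\chi(z)=2S\sin(z/S)$. On $[-S,S]$ its slope lies in $[1,2]$, and its inverse maps $[0,1]$ into $[0,1]$. A \emph{block of depth $D\ge1$} has a variable $s_{i,b}\in[-S,S]$ for each $i\in[n]$ and each binary string $b$ of length less than $D$. Its dimension is $m_0=n(2^D-1)$. Start with $q_{i,\varnothing}=1$. For $0\le j<D$ and $|b|=j$, define
\[
 y_i^j=\sum_{|b'|=j}q_{i,b'}\chi(s_{i,b'}),\qquad
 q_{i,b1}=q_{i,b}\,\Gamma_i(y^j),\qquad
 q_{i,b0}=q_{i,b}\,(1-\Gamma_i(y^j)).
\]
The numbers $q_{i,b}$ with $|b|=D$ form the law $Q_i(s)$ of $D$ independent coins with biases $\Gamma_i(y^0),\ldots,\Gamma_i(y^{D-1})$. The field of the block is
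\[
 F^0_{i,b}(s)=\frac1n\,q_{i,b}\big(\Gamma_i(y^{|b|})-\chi(s_{i,b})\big).
\]
Call $s$ \emph{revealing} if $\Res(y^j)<c_0$ for some $j<D$. From a revealing point, we obtain a circuit solution by computing each $y^j$ approximately and checking its clipped version.

We need two estimates. First, each recursive step applies a fixed-degree polynomial to sums of at most $2^D$ terms. Expand everything into complex exponentials. If $N_j$ bounds the number of terms, their amplitudes, and the $\ell_1$ norms of their frequencies at level $j$, then we may take $N_{j+1}=(2^DN_j)^{O(1)}$. Hence
\begin{equation}\label{eq:blocksize}
 F^0\text{ has size at most }n\exp(2^{O(D)}),
\end{equation}
and its expansion can be computed in time polynomial in this bound.

Second, compare two points $s,s'$. Let $d_j$ be the largest $\ell_1$ distance, over $i$, between their laws for the first $j$ coins. Their values of $y^j$ differ by at most $2Sd_j+2\|s-s'\|_\infty$ in each coordinate. Thus $d_{j+1}=O(d_j+\|s-s'\|_\infty)$. For an integer constant $C_1$ we obtain
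\begin{equation}\label{eq:blocklip}
 \|Q_i(s)-Q_i(s')\|_1\le2^{C_1D}\|s-s'\|_\infty.
\end{equation}

\begin{lemma}[Cancellation costs information]\label{lem:block}
Let $t$ be a random index with finite range, and suppose no $s^t\in[-S,S]^{m_0}$ is revealing. Given $t$, draw a coin string $\mathsf C_i\sim Q_i(s^t)$. There is a $v\in[0,1]^{m_0}$ with
\[
 \E\ip{F^0(s^t)}{v-s^t}\ge\frac{c_0D}{4}-\frac12\max_iI(t;\mathsf C_i).
\]
\end{lemma}
\begin{proof}
Let $\bar\Gamma_{i,b}$ be the conditional mean of $\Gamma_i(y^{|b|})$ given that $\mathsf C_i$ begins with $b$. Use zero if this event is null. Set $v_{i,b}=\chi^{-1}(\bar\Gamma_{i,b})$. For one coordinate and one $t$, write $e=\Gamma-\chi(s)$. The slope bounds on $\chi$ give
\[
 e\,(v-s)=e\,(\chi^{-1}(\Gamma)-s)+e\,(v-\chi^{-1}(\Gamma))
 \ge\frac{e^2}2-|e|\,|\Gamma-\bar\Gamma|\ge\frac{e^2}4-(\Gamma-\bar\Gamma)^2.
\]
Multiply by $q_{i,b}$, sum over $|b|=j$, and average over $t$. By Jensen's inequality, the first term contributes at least $\frac14\E(\Gamma_i(y^j)-y_i^j)^2$. By Pinsker's inequality, the subtracted term is at most half the conditional mutual information between $t$ and coin $j+1$, given the first $j$ coins. Sum over $j$ using the chain rule, and average over $i$.
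\end{proof}

\subsection{A sketch with a short expansion}
\begin{lemma}\label{lem:sketch}
In randomized time $(n2^D)^{O(1)}$, with success probability at least $0.99$, one can construct a channel from $s\in[-S,S]^{m_0}$ to a finite outcome $O$ with the following properties.
\begin{enumerate}
\item Each outcome probability is a sum of cosines in $s$. The number of outcomes, number of terms, amplitudes, and frequencies are at most $(n2^D)^{O(1)}$.
\item For every random index $t$ with finite range, all points $s^t$, and every $i$, the outcome $O$ generated from $s^t$ satisfies $I(t;\mathsf C_i)\le I(t;O)+C_2$. Here $C_2$ is a numerical constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\xi=2^{-D}$ and $r=2^{-(C_1+1)D}$. Call $s,s'$ \emph{near} if $\|s-s'\|_\infty\le r$. Given $t$, let $\mathsf m(t)$ be the probability that $s^{t'}$ is near $s^t$, for an independent copy $t'$.

\emph{An upper bound for the coins.}
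Let $Q^t=Q_i(s^t)$ and $\bar Q=\E Q^t$. By~\eqref{eq:blocklip}, $\bar Q(b)\ge\mathsf m(t)(Q^t(b)-\xi)$. The probability vector $Q^*(b)=(\bar Q(b)+2\xi)/3$ therefore satisfies $3Q^*(b)\ge(\mathsf m(t)+\xi)Q^t(b)$. Hence
\begin{equation}\label{eq:infoup}
 I(t;\mathsf C_i)\le\E\,\mathrm{KL}(Q^t\|Q^*)\le\ln3-\E\ln(\mathsf m(t)+\xi).
\end{equation}

\emph{The channel.}
Draw $\omega\in[-1,1]^{m_0}$ with independent coordinates, uniform on the multiples of $\xi$. If $\|z\|_\infty>r$, then $\Pr(|\omega^\top z|\le r\xi)\le\xi$. Indeed, after fixing all other coordinates of $\omega$, at most two values work in the largest coordinate of $z$. Slabs have VC dimension $O(m_0)$. By uniform convergence, a list $\Omega$ of $O(m_0/\xi^2)$ independent draws satisfies the following with probability at least $0.99$:
\begin{equation}\label{eq:slab}
 \Pr_{\omega\in\Omega}(|\omega^\top z|\le r\xi)\le2\xi\qquad\text{for every $z$ with }\|z\|_\infty>r.
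\end{equation}
Put $J=\lceil8Sm_0/(r\xi^2)\rceil$. For $o\in\{0,\ldots,J-1\}$ use the Fej\'er weights
\[
 \mathsf k_o(x)=\frac1{J^2}\sum_{|j|<J}(J-|j|)\cos\big(2\pi j(x-o/J)\big)
 =\left(\frac{\sin(\pi J(x-o/J))}{J\sin(\pi(x-o/J))}\right)^2.
\]
They sum to one over $o$. They also satisfy $\mathsf k_o(x)\le(2J\operatorname{dist}(x,o/J))^{-2}$, where distance is taken modulo one. The channel chooses $\omega$ uniformly from $\Omega$, puts $x=\omega^\top s/(8Sm_0)\in[-1/8,1/8]$, and draws $o$ with probability $\mathsf k_o(x)$. It outputs $O=(\omega,o)$. This gives the first property.

\emph{A lower bound for the channel.}
The tail bound gives $\sum_o\mathsf k_o(x)^{2/3}=O(1)$. By Jensen's inequality, the Shannon entropy of $o$ given $x$ is at most $3\ln\sum_o\mathsf k_o(x)^{2/3}=O(1)$.

Each point $o/J$ is at distance at least $|x-x'|/2$ from $x$ or from $x'$. Thus
\[
 \sum_o\mathsf k_o(x)\mathsf k_o(x')\le2(J|x-x'|)^{-2}.
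\]
If $|\omega^\top(s-s')|>r\xi$, this is at most $2\xi^2\le\xi$. By~\eqref{eq:slab}, its average over $\Omega$ is at most $3\xi$ whenever $s,s'$ are not near. Let $\bar{\mathsf k}_\omega(o)=\Pr(o\mid\omega)$. We have shown that $\E[\bar{\mathsf k}_\omega(o)\mid t]\le\mathsf m(t)+3\xi$. Jensen's inequality gives
\[
 I(t;O)=\E\ln\mathsf k_o(x)-\E\ln\bar{\mathsf k}_\omega(o)\ge-O(1)-\E\ln(\mathsf m(t)+3\xi).
\]
Comparing with~\eqref{eq:infoup} proves the second property.
\end{proof}

\subsection{A tree of blocks}
\begin{proposition}\label{prop:tree}
For integers $D,\Lambda\ge1$, one can construct a field of size at most $B=(n2^D)^{O(\Lambda)}\exp(2^{O(D)})$ in randomized time $B^{O(1)}$. Its variables are partitioned into blocks of depth $D$. With probability at least $0.99$, every weighted list of $T$ points that contains no revealing block has
\[
 \Gap\ge\Lambda\left(\frac{c_0D}4-\frac{C_2}2\right)-\frac12\ln T.
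\]
\end{proposition}
\begin{proof}
Use the channel of Lemma~\ref{lem:sketch}. Create a separate block $s_\sigma$ for every string $\sigma$ of fewer than $\Lambda$ outcomes. Define
\[
 A_\varnothing(s)=1,\qquad A_{\sigma O}(s)=A_\sigma(s)\Pr(O\mid s_\sigma),\qquad F_\sigma(s)=A_\sigma(s)F^0(s_\sigma).
\]
Each $A_\sigma$ is a product of fewer than $\Lambda$ short sums of cosines. Multiplying out and using~\eqref{eq:blocksize} gives the size bound.

Draw $t\sim\pi$. Generate $O_1,\ldots,O_\Lambda$ in order, each by applying the channel to the block of $s^t$ indexed by the earlier outcomes. The probability of drawing $t$ and reaching $\sigma$ is $\pi_tA_\sigma(s^t)$.

At each $\sigma$ reached with positive probability, choose $v_\sigma$ by applying Lemma~\ref{lem:block} to the conditional law of $t$. Set $v_\sigma=0$ elsewhere. Lemma~\ref{lem:sketch} applies to the same conditional laws. Summing over $\sigma$ gives
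\[
 \sum_t\pi_t\ip{F(s^t)}{v-s^t}\ge\sum_{j=1}^\Lambda\left(\frac{c_0D}4-\frac{C_2}2-\frac12I(t;O_j\mid O_1,\ldots,O_{j-1})\right).
\]
The information terms sum to at most $\ln T$.
\end{proof}

\section{Realizing a vector field as omniprediction regret}\label{app:embed}
Decreasing $\kappa$ only removes target losses. We may therefore take $\kappa\in(1,2]$ rational. Put
\[
 \kappa_0=\frac{\kappa+1}2,\qquad\nu=\frac{\kappa-1}{\kappa+1},\qquad S=\frac4\nu.
\]
Implicit constants in this appendix depend only on $\kappa$.

\begin{proposition}\label{prop:embed}
Given a field $F$ of size at most $B\ge2$, one can construct in time $B^{O(1)}$ an efficiently samplable law on $\R^{m+3}\times\{0,1\}$ with $\|X\|\le1$, and an accuracy $\eps=B^{-\Theta(1)}$. There is also an efficiently computable map $w\mapsto s(w)\in[-S,S]^m$ with the following property. For every $\eps$-omnipredicting ensemble, the points $s(w_t)$ with weights $\pi_t$ satisfy $\Gap\le1/B$.
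\end{proposition}

\subsection{The distribution and the losses}
Write $F$ as in~\eqref{eq:field}. For a sufficiently large integer constant $C$, put
\[
 \gamma=(CB)^{-8},\qquad\mu=\gamma^{20},\qquad\eps=\mu\gamma^2.
\]
Divide $[1/4,3/4]$ into $2N+m+2$ cells of equal length $2h$, so $h\ge1/(16B)$. Assign a \emph{guard cell} with center $c_i$ to each $i\in[m+2]$. Assign two \emph{probe cells} with centers $c_{j+},c_{j-}$ to each $j\in[N]$. Let $\mathsf w(z)=\min\{1,2(1-|z|)_+\}$. For $\theta\in[0,1]$ and $i\le m$, define
\[
 \tau_i(\theta)=\frac\nu2(h-|\theta-c_i|)_+
 +\gamma^{3/2}\sum_{j:\,i_j=i}\sum_\pm\alpha_j\cos\Big(b_j\pm\frac{\theta-c_{j\pm}}\gamma\Big)\,\mathsf w\Big(\frac{\theta-c_{j\pm}}h\Big).
\]
For $i\in\{m+1,m+2\}$, define
\[
 \tau_i(\theta)=\frac\nu2(h-|\theta-c_i|)_++\gamma^2\theta^2.
\]
The law has two parts.
\begin{itemize}
\item \emph{Curve, with probability $1-\mu$.} Draw $\theta$ uniformly from $[1/4,3/4]$. Put $X=(\theta-\frac12,\tau_1(\theta),\ldots,\tau_{m+2}(\theta))$, and let $Y$ have mean $\theta$.
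\item \emph{Probes, with probability $\mu$.} Draw $j$ and a sign uniformly, and draw $U$ uniformly from $[-\gamma^2,\gamma^2]$. Put $X=(c_{j\pm}-\frac12+U,\ \pm\gamma\omega_j,\ 0,\ 0)$, and let $Y$ have mean $c_{j\pm}-\frac14$.
\end{itemize}
We write $\E_c$ and $\E_p$ for expectations under these parts.

For $z\in\R^{m+2}$, the vector $(1,z)$ has score
\[
 \mathsf f_z(\theta)=\theta-\tfrac12+\sum_iz_i\tau_i(\theta)
\]
on the curve. If $z\in[0,1]^{m+2}$, the slope of $\mathsf f_z$ on $[0,1]$ differs from one by at most $\nu/2+O(B\sqrt\gamma)\le\nu$. Also $|\kappa_0\mathsf f_z|\le1$. Hence the equation $\varphi_z'=\kappa_0\mathsf f_z$ defines a member of $\mathcal F_\kappa$. The comparator $\kappa_0(1,z)$ plays its Bayes action at every point of the curve.

The learner receives $X$ with its last $m+2$ coordinates multiplied by $m+2$. Dividing the corresponding weights by $m+2$ preserves every score. After this rescaling, $\|X\|\le1$ and the comparators above have norm at most two. We continue to calculate in the original coordinates.

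\subsection{The heads are individually accurate}
Fix an $\eps$-omnipredicting ensemble. Write $p_t=\rho_t(w_t^\top X)$ and $e_t=\E_c|p_t-\theta|$. The errors of different heads might cancel in the averaged action. The last two coordinates prevent this.

\begin{lemma}\label{lem:accurate}
$\sum_t\pi_te_t=O(\gamma^4)$.
\end{lemma}
\begin{proof}
Compare the ensemble with $\kappa_0(1,z)$ under $\varphi_z$. All actions involved are bounded and the loss is $1$-Lipschitz in the action. So the probes contribute $O(\mu)$ to the regret, and the regret on the curve is $O(\mu)$.

On the interval $\varphi_z'([0,1])$, the conditional expected loss has derivative $(\varphi_z')^{-1}(a)-\theta$. It is therefore $1/\kappa$-strongly convex there, with minimizer $\varphi_z'(\theta)$. The ensemble's action lies in this interval. By Cauchy--Schwarz,
\[
 \E_c\Big|\sum_t\pi_t\mathsf f_z(p_t)-\mathsf f_z(\theta)\Big|=O(\sqrt\mu).
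\]
Taking $z=0$ gives $\E_c|\bar p-\theta|=O(\sqrt\mu)$, where $\bar p=\sum_t\pi_tp_t$. Taking $z$ to be the $i$th basis vector, for $i\in\{m+1,m+2\}$, and subtracting gives
\[
 \E_c\Big|\sum_t\pi_t\tau_i(p_t)-\tau_i(\theta)\Big|=O(\sqrt\mu).
\]
The tent in $\tau_i$ is nonnegative. For $\theta$ outside guard cell $i$, we thus have
\[
 \sum_t\pi_t\tau_i(p_t)-\tau_i(\theta)\ge\gamma^2\Big(\sum_t\pi_t(p_t-\theta)^2+2\theta(\bar p-\theta)\Big).
\]
Almost every $\theta$ lies outside one of these two cells. Hence $\E_c\sum_t\pi_t(p_t-\theta)^2=O(\sqrt\mu/\gamma^2)=O(\gamma^8)$. Cauchy--Schwarz finishes the proof.
\end{proof}

Call $w=(w_0,\ldots,w_{m+2})$ \emph{regular} if $w_0\ne0$ and $|w_i|\le S|w_0|$ for all $i\ge1$. Define $s(w)=(w_1,\ldots,w_m)/w_0$ for regular $w$, and $s(w)=0$ otherwise.

\begin{lemma}\label{lem:fold}
The heads that are not regular have total weight $O(\gamma^4/h^2)=O(\gamma^2)$.
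\end{lemma}
\begin{proof}
It suffices to prove $e_t\ge h^2/32$ for each such head. A zero vector gives a constant prediction, with $e_t\ge1/8$. Otherwise rescale the vector so that some $i\ge1$ has $w_i=S=\max_{j\ge1}|w_j|$ and $|w_0|\le1$. The link absorbs this rescaling, including its sign.

On guard cell $i$, the score has slope $w_0\pm2+O(\gamma^2)$. This lies in $[1/2,4]$ on the left half and in $[-4,-1/2]$ on the right half. For each $a\in[0,h/2]$, there are points $\theta_-(a)\le c_i\le\theta_+(a)$ where the score is $a$ below its peak. They receive the same prediction. They satisfy $\theta_+-\theta_-\ge a/2$ and $|d\theta_\pm/da|\ge1/4$. Since $\theta$ has density two,
\[
 e_t\ge2\int_0^{h/2}\frac a2\cdot\frac14\,da=\frac{h^2}{32}.\qedhere
\]
\end{proof}

\subsection{The probes evaluate the field}
\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Fix $v\in[0,1]^m$, extended by two zeros. Use the loss $\varphi_v$ and the comparator action $a^*=\kappa_0(1,v)^\top X$. Condition on a probe $(j,\pm)$, and write $c=c_{j\pm}$ and $i=i_j$. We also extend $\omega_j$ by two zeros.

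\emph{The position of a probe.}
Normalize a regular head to $(1,s)$ with $s\in[-S,S]^{m+2}$. On the probe cell, $\mathsf f_s(\theta)=\theta-\frac12+O(B\gamma^{3/2})$, and its slope lies in $[1/2,2]$. The probe has score $c-\frac12+U\pm\gamma\omega_j^\top s$. So there is a unique $q_s$ in the cell with $\mathsf f_s(q_s)=(1,s)^\top X$, and
\begin{equation}\label{eq:pos}
 q_s=c\pm\gamma\omega_j^\top s+O(B\gamma^{3/2}).
\end{equation}
In particular $|q_s-c|\le h/2$, where the window $\mathsf w$ equals one. Therefore
\[
 \tau_i(q_s)=\gamma^{3/2}\alpha_j\cos(\omega_j^\top s+b_j)+O(B^2\gamma^2).
\]
The other functions among $\tau_1,\ldots,\tau_m$ vanish at $q_s$, and the last two are $O(\gamma^2)$. It follows that
\begin{align}
 \mathsf f_v(q_s)-(1,v)^\top X
 &=\mathsf f_v(q_s)-\mathsf f_s(q_s)+(0,s-v)^\top X
 =M_{j\pm}(s)+O(B^2\gamma^2),\label{eq:onehead}\\
 M_{j\pm}(s)&:=\pm\gamma\omega_j^\top(s-v)+\gamma^{3/2}\alpha_j\cos(\omega_j^\top s+b_j)(v_i-s_i).\notag
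\end{align}
The quantity $M_{j\pm}(s)$ is $O(B\gamma)$ and depends only on the first $m$ coordinates of $s$.

\emph{The action of the ensemble.}
The head's prediction on the probe equals its prediction on the curve at $\theta=q_s$, because the two scores agree. As $U$ varies, $q_s$ has density at most $\gamma^{-2}$. Hence $\E_U|p_t-q_s|\le e_t/\gamma^2$. The function $\mathsf f_v$ is bounded and $2$-Lipschitz. Combine~\eqref{eq:onehead} with Lemma~\ref{lem:accurate} for regular heads, and use Lemma~\ref{lem:fold} for the others. With $s^t=s(w_t)$, this gives
\begin{equation}\label{eq:action}
 \E_U\Big|\bar a_{\varphi_v}-a^*-\kappa_0\sum_t\pi_tM_{j\pm}(s^t)\Big|=O(B^2\gamma^2).
\end{equation}

\emph{The regret.}
We have $a^*=\varphi_v'(q_v)$. By~\eqref{eq:pos}, the derivative of the conditional expected loss at $a^*$ is $q_v-(c-\frac14)=\frac14+O(B\gamma)$. By convexity, the conditional regret is at least this derivative times $\bar a_{\varphi_v}-a^*$. Apply~\eqref{eq:action} and average over $j$ and the sign. The terms $\pm\gamma\omega_j^\top(s^t-v)$ cancel, leaving
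\[
 \E_p\big[\ell_{\varphi_v}(\bar a_{\varphi_v},Y)-\ell_{\varphi_v}(a^*,Y)\big]
 \ge\frac{\kappa_0\gamma^{3/2}}{4N}\sum_t\pi_t\ip{F(s^t)}{v-s^t}-O(B^2\gamma^2).
\]
The regret on the curve is nonnegative, since $a^*$ is a Bayes action there. So the left side is at most $\eps/\mu=\gamma^2$. This holds for every $v$, and hence
\[
 \Gap=O(B^3\sqrt\gamma)=O(C^{-4}/B).
\]
The implicit constant does not depend on $C$. Taking $C$ large completes the proof.
\end{proof}

\section{Proof of the lower bound for averaged heads}\label{app:finish}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Use the constant $S$ of Appendix~\ref{app:embed}. Reduce an \textsc{End-of-Line} instance of length $n_0$ to a circuit with $n\le n_0^{O(1)}$ variables. Circuits with boundedly many variables can be solved by grid search, so we assume $n$ is large.

In each part we build a field of size at most $B$, apply Proposition~\ref{prop:embed}, and run the learner. When it succeeds, its output gives points with $\Gap\le1/B$. We show that one of them must then contain a revealing block. Checking all points and blocks recovers a circuit solution, without using $\pi$ or the links. The total time is polynomial in $B$ and $n_0$. Solutions can be verified, so repetition amplifies the success probability.

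For (a), use Fact~\ref{fact:circuit}(i) and one block of depth one. By~\eqref{eq:c0} and~\eqref{eq:blocksize}, we may take $B=O(n)$ with $B>4/c_0$. For one head, the information term in Lemma~\ref{lem:block} is zero. A point that is not revealing would have $\Gap\ge c_0/4>1/B$.

For (b), use Fact~\ref{fact:circuit}(ii), so that $c_0$ is a constant. Take one block of depth $D=\lfloor c_1\ln\ln n\rfloor$. For small $c_1>0$, estimate~\eqref{eq:blocksize} permits $B=n^2$. The learner has $\ln T\le c\ln\ln n+O(1)$. If no point is revealing, Lemma~\ref{lem:block} gives $\Gap\ge c_0D/4-\frac12\ln T$. This exceeds one for $c=c_0c_1/4$ and large $n$.

For (c), use Fact~\ref{fact:circuit}(ii) and Proposition~\ref{prop:tree}. Choose $\delta'>0$ so that $n^{\delta'}\ln n=O(n_0^\delta)$. Put
\[
 \Lambda=\lceil n^{\delta'}\rceil,\qquad D=\lfloor c_2\ln n\rfloor,
\]
where $c_2>0$ is small enough that the term $2^{O(D)}$ in the size bound is at most $n^{\delta'}$. Then we may take $\ln B=O(\Lambda\ln n)$. The learner has
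\[
 \ln T\le c\ln(1/\eps)=O(c\Lambda\ln n),
\]
which is at most $c_0\Lambda D/8$ for a sufficiently small $c>0$. For large $n$ we also have $C_2/2\le c_0D/8$. If no block is revealing, Proposition~\ref{prop:tree} gives $\Gap\ge c_0\Lambda D/16>1$, a contradiction. The running time is $2^{O(n_0^\delta)}$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{perf} I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, and J.~Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

\bibitem{aksz} I.~Anagnostides, A.~Kalavasis, T.~Sandholm, and M.~Zampetakis. On the complexity of computing sparse equilibria and lower bounds for no-regret learning in games. In \emph{ITCS}, 2024.

\bibitem{bpr} Y.~Babichenko, C.~Papadimitriou, and A.~Rubinstein. Can almost everybody be almost happy? In \emph{ITCS}, 2016.

\bibitem{bateni} M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.

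\bibitem{blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24(2):265--272, 1953.

\bibitem{bghkn} J.~B{\l}asiok, P.~Gopalan, L.~Hu, A.~T.~Kalai, and P.~Nakkiran. Loss minimization yields multicalibration for large neural networks. In \emph{ITCS}, 2024.

\bibitem{imitate} S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, and P.~Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

\bibitem{fgk} D.~J.~Foster, N.~Golowich, and S.~M.~Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. In \emph{ICML}, 2023.

\bibitem{lossoi} P.~Gopalan, L.~Hu, M.~P.~Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.

\bibitem{gkrsw} P.~Gopalan, A.~T.~Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. In \emph{ITCS}, 2022.

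\bibitem{ho} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics}, 25(6):2451--2492, 1997.

\bibitem{hty25} L.~Hu, K.~Tian, and C.~Yang. Omnipredicting single-index models with multi-index models. In \emph{STOC}, 2025. arXiv:2411.13083.

\bibitem{hty26} L.~Hu, K.~Tian, and C.~Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. In \emph{COLT}, 2026. arXiv:2602.17577.

\bibitem{kalai} A.~T.~Kalai. Learning monotonic linear functions. In \emph{COLT}, 2004.

\bibitem{ks} A.~T.~Kalai and R.~Sastry. The Isotron algorithm: High-dimensional isotonic regression. In \emph{COLT}, 2009.

\bibitem{mm} Y.~Mansour and D.~McAllester. Boosting using branching programs. \emph{Journal of Computer and System Sciences}, 64(1):103--112, 2002.

\bibitem{okk} P.~Okoroafor, R.~Kleinberg, and M.~P.~Kim. Near-optimal algorithms for omniprediction. In \emph{FOCS}, 2025.

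\bibitem{sparse} \emph{On the computation of sparse equilibria in normal-form games}. arXiv:2612.12219, 2026.

\bibitem{pcp} OpenAI. The PCP-for-PPAD conjecture: A quasilinear reduction. Preprint, September 2026. \url{https://github.com/openai/math}.

\bibitem{rubinstein} A.~Rubinstein. Inapproximability of Nash equilibrium. \emph{SIAM Journal on Computing}, 47(3):917--959, 2018.

\bibitem{evi} B.~H.~Zhang, I.~Anagnostides, E.~Tewolde, R.~E.~Berker, G.~Farina, V.~Conitzer, and T.~Sandholm. Expected variational inequalities. In \emph{ICML}, 2025.
\end{thebibliography}
\end{document}
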